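# A sharp sampling threshold for drift estimation from local snapshots

Claude

*Autonomous unpublished manuscript*

**Abstract.** A high dimensional stochastic differential equation (SDE) is often built from units that each read a few coordinates, and often only a few coordinates can be recorded together. A causally complete snapshot records the inputs of one unit at a single instant, and its output at $k$ later instants spaced $\Delta$ apart. This paper determines when such snapshots of a stationary system reveal the drift at a fixed $\Delta$. The answer depends on the slowest time scale of the system, measured by the logarithmic Sobolev constant $\tau$ of its stationary measure. If $\tau\Delta^k$ is below a constant, then a smooth, nonparametric and possibly non-reversible drift is determined exactly. It can be estimated from $N$ snapshots per unit at the rate $(N\Delta)^{-1/2+\epsilon}$, uniformly in the dimension. If $\tau\Delta^k$ is above another constant, then two systems with links of opposite signs can have identical snapshot laws, and the minimax error stalls at order $\Delta^k$. Enlarging a fraction $\Delta^{2k+1}$ of the snapshots removes this obstruction.

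## 1. Introduction

Many lattice and network models take the form

$$dX(t)=V(X(t))\,dt+\sqrt2\,dW(t),\qquad X(t)\in\mathbb R^d, \tag{1}$$

where $d$ is large and each component $V_i$ of the drift, called a *unit*, depends on a few coordinates. Das [1, Section 5] proposed to learn such a system from short recordings of one unit at a time, so that the full state is never observed. This article studies whether these recordings contain enough information to determine the drift.

We write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$ and $e_\xi(x)=e^{\mathrm i\xi\cdot x}$. Fix integers $m,k\ge1$ and positive constants $K=(K_n)_{n\ge0}$.

**Assumption 1.** There are known input sets $S_i\subset\{1,\dots,d\}$ with $i\in S_i$ and $|S_i|\le m$, and each coordinate belongs to at most $m$ of them. Each unit is real valued, and is the sum of a linear and a periodic function of its inputs:

$$V_i=\sum_{\alpha\in I_i}V_{i,\alpha}\phi_\alpha,\qquad |V_{i,\alpha}|\le K_n\langle\xi_\alpha\rangle^{-n}\quad\text{for all } n .$$

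Here $I_i=\mathbb Z^{S_i}\sqcup S_i$. For $\alpha=\xi\in\mathbb Z^{S_i}\subset\mathbb Z^d$ we put $\phi_\alpha=e_\xi$ and $\xi_\alpha=\xi$. For $\alpha=a\in S_i$ we put $\phi_\alpha=x_a$ and $\xi_\alpha=0$.

The model is nonparametric, since on a closed box of side less than $2\pi$ a unit can be any smooth function. Feedback cycles are allowed, and reversibility is not assumed. For arrays indexed by $(i,\alpha)$, $\|\cdot\|$ denotes the $\ell^2$ norm. Thus $\|V-V'\|^2/d$ is a mean squared error per unit.

**Assumption 2.** Equation (1) has a stationary probability measure $\mu$, with $\mu(|x_j|^n)\le K_n$ for all $j,n$.

By ellipticity, $\mu$ is unique and has a smooth positive density. Let $\mathcal V$ be the class of drifts that satisfy both assumptions for the given input sets. For $\tau\ge1$, let $\mathcal V_\tau\subset\mathcal V$ consist of those for which

$$\operatorname{Ent}_\mu(f^2)\le2\tau\,\mu(|\nabla f|^2)\qquad\text{for all } f\in C_c^\infty(\mathbb R^d). \tag{2}$$

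Relative entropy to $\mu$ then decays like $e^{-2t/\tau}$, so $\tau$ is a relaxation time. For example, (2) holds if the symmetric part of $\nabla V$ is at most $-1/\tau$.

**Assumption 3.** For each $i$, the data contain $N$ copies of the *causally complete snapshot*

$$\big(X_{S_i}(0),\,X_i(\Delta),\dots,X_i(k\Delta)\big),\qquad X(0)\sim\mu. \tag{3}$$

All the snapshots are independent.

The design in [1] is the case $k=3$. Define Stanton's finite difference [2] by

$$Z_i=\frac1\Delta\sum_{j=0}^kc_jX_i(j\Delta),\qquad \sum_{j=0}^kc_jz^j=-\sum_{l=1}^k\frac{(1-z)^l}{l}. \tag{4}$$

For $k=3$ the weights are $(-11,18,-9,2)/6$. The proposal in [1] is to regress this difference on $X_{S_i}(0)$. The regression function equals $V_i$ only up to $O(\Delta^k)$, so at a fixed $\Delta$ the method does not converge to the drift. The bias is hard to correct, because it involves the joint law of coordinates that are never recorded together. We look for a technique which

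1. is nonparametric;
2. converges to the drift at a fixed $\Delta$;
3. uses only the snapshots (3);
4. has an error that does not grow with $d$.

Earlier work meets parts of this list. The bias and variance of (4) in one dimension were analysed in [3]. Consistent nonparametric estimation at fixed $\Delta$ was obtained for scalar diffusions [4] and for a class of reversible diffusions in fixed dimension [5]. Sparse linear SDEs in high dimension were treated in [6]. These works observe the full state. Schwank and Drton identify a drift from its stationary density when the input graph is acyclic [7], or has no 2-cycles and a convexity condition holds [8]. The combination of partial recordings, known as *stitching*, has been developed for parametric discrete time models [9, 10] and for spectral measures of information flow [11]. We know of no earlier result that meets all four requirements.

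We show that they can all be met when $\Delta\le c\,\tau^{-1/k}$, and that in general they cannot when $\Delta\ge C\tau^{-1/k}$. The Nyquist condition ties the sampling interval to the fastest motion of a signal. Local observation ties it to the slowest motion as well.

The reason is a feedback between two effects. Changing the drift by $h$ can move the stationary measure by $\tau\|h\|$. This moves the bias of (4) by $\tau\Delta^k\|h\|$. If $\tau\Delta^k$ is small, the change of bias cannot conceal $h$. If it is large, the concealment can be exact.

**Outline.** Section 2 describes the estimator. Section 3 states the main theorems and proves their positive parts. Section 4 constructs the indistinguishable systems. Section 5 treats enlarged snapshots, and Section 6 discusses consequences and limitations.

## 2. The technique

From now on $c$ and $C$ denote positive constants that depend only on $m,k,K$ and on any subscripts. They never depend on $d$, the input sets, $\tau$, $\Delta$ or $N$. We assume $\Delta\le\Delta_0$, where $\Delta_0\le1/k$ is a sufficiently small constant of this kind.

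The law of (3) determines the moments

$$\Theta_V(i,\alpha,g)=\mathbb E\big[\phi_\alpha(X(0))\,g\big],\qquad \alpha\in I_i,\quad g\in\{1,\ Z_i,\ X_a(0)\text{ for } a\in S_i\}.$$

We compare two drifts through

$$D(V,V')^2=\sum_{i,\alpha,g}\langle\xi_\alpha\rangle^4\,\big|\Theta_V(i,\alpha,g)-\Theta_{V'}(i,\alpha,g)\big|^2 .$$

The estimator fits one stationary system to the snapshots of all the units at once.

**Algorithm 1.** Stitching by minimum distance.

- **Input.** The data of Assumption 3.
- **Parameters.** A frequency cutoff $M\ge1$.
- **Output.** A drift $\hat V\in\mathcal V$.
- **Steps.**
  1. Compute the sample means $\hat\Theta(i,\alpha,g)$ for $|\xi_\alpha|\le M$.
  2. Choose $\hat V$ to minimize $\sum_{i,\,|\xi_\alpha|\le M,\,g}\langle\xi_\alpha\rangle^4|\Theta_{\hat V}-\hat\Theta|^2$ over $\mathcal V$, up to an error $d/N$.

Finitely many moments are involved, so the choice can be made measurably from a countable subset of $\mathcal V$. The algorithm does not use $\tau$.

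Inequality (2) enters only through the following estimate of Bogachev, Kirillov and Shaposhnikov [12], whose short proof we recall. Let $L=\nabla^2+V\cdot\nabla$ be the generator, $P_t$ its semigroup, and $\mathcal W$ the quadratic Wasserstein distance. Objects that belong to a second drift $V'$ carry a prime, and $h=V'-V$.

**Lemma 1.** If $V\in\mathcal V_\tau$ and $V'\in\mathcal V$, then $\mathcal W(\mu,\mu')^2\le\tau^2\mu'(|h|^2)$.

*Proof.* Let $v=d\mu'/d\mu$. Take smooth cutoffs $\chi$ on $\mathbb R^d$ and $\zeta$ on $(0,\infty)$, with compact supports and values in $[0,1]$. Let $\psi''(s)=\zeta(s)/s$. Subtracting $\mu\big(L(\chi\,[v\psi'(v)-\psi(v)])\big)=0$ from $\mu'\big(L'(\chi\psi'(v))\big)=0$ gives

$$\mu'\big(\chi\zeta(v)|\nabla\log v|^2\big)=\mu'\big(\chi\zeta(v)\,h\cdot\nabla\log v\big)+\mu\big(\psi(v)L\chi\big)+\mu'\big(\psi'(v)\,h\cdot\nabla\chi\big).$$

Here $\psi'$ is bounded and $V$ has linear growth. So the last two terms tend to zero as $\chi$ is dilated to $1$. Young's inequality and $\zeta\uparrow1$ give $\mu'(|\nabla\log v|^2)\le\mu'(|h|^2)$. By the Otto–Villani theorem [13], (2) implies $\mathcal W(\mu,\mu')^2\le2\tau\operatorname{Ent}_\mu(v)$. Now apply (2) to $\sqrt v$. ∎

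## 3. Convergence analysis

**Theorem 1 (Exact identification).** For all $V,V'\in\mathcal V$,

$$\boxed{\ \|V-V'\|\le C\,D(V,V')+C\Delta^k\,\mathcal W(\mu,\mu').\ } \tag{5}$$

There is a constant $c_0>0$ such that if $V\in\mathcal V_\tau$ and $\tau\Delta^k\le c_0$, then

$$\|V-V'\|\le C\,D(V,V')\qquad\text{for every } V'\in\mathcal V. \tag{6}$$

In that case no other drift in $\mathcal V$ has the same snapshot laws as $V$.

To show that the condition is sharp, define the minimax error

$$\mathcal R(N,\Delta,\tau)=\sup_{d,\,(S_i)}\ \inf_{\hat V}\ \sup_{V\in\mathcal V_\tau}\Big(\frac1d\,\mathbb E\|\hat V-V\|^2\Big)^{1/2}.$$

The infimum is over all estimators that use the data of Assumption 3.

**Theorem 2 (The sampling threshold).** Suppose that $m$ and each $K_n$ are large enough in terms of $k$ and $n$. There is a constant $C_0$ such that the following hold for every $\epsilon>0$ and $N\Delta\ge1$.

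(i) If $\tau\Delta^k\le c_0$, then
$$c\,(N\Delta)^{-1/2}\le\mathcal R\le C_\epsilon(N\Delta)^{-1/2+\epsilon}.$$

(ii) If $\tau\Delta^k\ge C_0$, then
$$c\big((N\Delta)^{-1/2}+\Delta^k\big)\le\mathcal R\le C_\epsilon\big((N\Delta)^{-1/2+\epsilon}+\Delta^k\big).$$

The upper bounds hold for all $m$ and $K$, and are attained by Algorithm 1 with $M=(N\Delta)^{\epsilon/(m+4)}$.

The main obstacle in proving (5) is a loss of derivatives. At fixed $\Delta$, the direct effect of $h$ on the snapshots is two derivatives smoother than $h$. Its effect through $\mu$ is in general only one derivative smoother. At high frequencies the second effect could therefore dominate, despite its factor $\Delta^k$. We show that its roughest part depends on $h$ only through $\operatorname{div}h$, and that the recorded marginals control this divergence.

**Locality.** Join $i$ and $j$ when $j\in S_i$ or $i\in S_j$, and let $\operatorname{dist}$ be the graph distance. At most $(2m)^r$ coordinates lie at distance $r$ from a given one. Put

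$$w_{ij}=(4m)^{-\operatorname{dist}(i,j)},\qquad \varrho_i(x)=1+\sum_jw_{ij}|x_j| .$$

Then $\sum_jw_{ij}\le2$, and $\mu(\varrho_i^p)\le C_p$ for every drift in $\mathcal V$. Schur's test gives

$$|a(i,\alpha)|\le\sum_lw_{il}\sum_{\beta\in I_l}\langle\xi_\alpha+\xi_\beta\rangle^{-m-1}|b(l,\beta)|\ \ \text{for all } i,\alpha\quad\Longrightarrow\quad\|a\|\le C\|b\|. \tag{7}$$

Call a family $(F_i)_{i\le d}$ of smooth functions *tame* if, for every $n\ge0$ and $A>0$,

$$|\partial_{j_1}\cdots\partial_{j_n}F_i|\le C_{n,A}\,\varrho_i^{\,p_{n,A}}\exp\Big(-A\sum_{r=1}^n\operatorname{dist}(i,j_r)\Big),$$

with constants that are uniform in the sense of Section 2. Bounds of this type are classical for lattice diffusions [14].

**Lemma 2.** Under Assumption 1, the families $1$, $x_a$ and $V_a$, with $a=a(i)\in S_i$, are tame. Tameness is preserved by sums, products, $\partial_a$, $L$, and by $P_t$ uniformly in $t\in[0,1]$.

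*Proof.* Only $L$ and $P_t$ need an argument. In $LF_i=\sum_j(\partial_j^2F_i+V_j\partial_jF_i)$ we have $|V_j|\le Cw_{ij}^{-1}\varrho_i$. The derivatives of $V_j$ are bounded, and involve only coordinates within distance one of $j$. So it suffices to use the bounds on $F_i$ with $(n+1)A+2\log(4m)$ in place of $A$.

Let $X(t,x)$ be the stochastic flow. The noise is additive, so the derivatives of the flow in $x$ solve linear ODEs with bounded coefficients. Gronwall's inequality in a weighted maximum norm over $l$ gives, for $n\ge1$,

$$|\partial_{j_1}\cdots\partial_{j_n}X_l(t,x)|\le C_{n,A}\exp\Big(-A\sum_r\operatorname{dist}(l,j_r)\Big).$$

This is an induction on $n$, since the source terms are products of lower derivatives of $X_a$ with $a\in S_l$. Gronwall's inequality also gives

$$\varrho_i(X(t,x))\le C\varrho_i(x)+C\sum_jw_{ij}\sup_{s\le1}|W_j(s)| .$$

Now differentiate $\mathbb EF_i(X(t,x))$ by the chain rule. Use the rate $nA+\log(4m)$ for $F_i$, and the triangle inequality for $\operatorname{dist}$. ∎

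Putting $z=e^s$ in (4) shows that $\sum_jc_jj^n=\mathbf 1_{\{n=1\}}$ for $0\le n\le k$. Taylor's formula therefore gives

$$U_i:=\frac1\Delta\sum_jc_jP_{j\Delta}x_i=V_i+\Delta^kR_i,\qquad R_i=\sum_jc_j\int_0^j\frac{(j-s)^k}{k!}P_{s\Delta}L^{k+1}x_i\,ds. \tag{8}$$

Here $U_i(x)=\mathbb E[Z_i\mid X(0)=x]$. Similarly $P_tx_i=x_i+tQ_{i,t}$, with $Q_{i,t}=\int_0^1P_{st}V_i\,ds$. The families $R_i$, $U_i$ and $Q_{i,t}$ are tame.

**Local laws.** The next two lemmas use shifts of the path, in the manner of Bismut [15] and Wang [16]. Let $V\in\mathcal V$, and let $X$ be stationary on $[-1,1]$. Suppose that $g(-1)=0$, that $\int\dot g^2\,dt\le1$, and that $a\in\mathbb R^d$ has at most $m^2$ nonzero entries. By Girsanov's theorem,

$$\mathbb E\,\Phi(X+ga)=\mathbb E\big[\Phi(X)\mathcal E_a\big],\qquad \mathcal E_a=\exp\Big(\tfrac1{\sqrt2}\int\kappa\cdot dW-\tfrac14\int|\kappa|^2dt\Big), \tag{9}$$

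where $\kappa=\dot ga+V(X-ga)-V(X)$. At most $m^3$ components of $\kappa$ are nonzero. For bounded $a$, these components and their derivatives in $a$ have deterministic bounds in $L^2(dt)$. Hence $\mathcal E_a$ and its derivatives in $a$ are bounded in every $L^p$ with $p<\infty$, uniformly in $d$.

**Lemma 3.** Let each of $\phi,\psi$ be a coordinate function, with frequency zero, or an exponential whose frequency has at most $m^2$ nonzero entries. Denote the frequencies by $\xi,\eta$. Let $G$ be smooth, with derivatives of polynomial growth. Then for $0\le u\le1$ and all $n$,

$$\big|\mathbb E\big[\phi(X(0))\,(\psi G)(X(u))\big]\big|\le C_n\langle\xi+\eta\rangle^{-n}\langle\sqrt u\,\eta\rangle^{-n}\max_{j,\ 0\le r\le2n}\|\partial_j^rG\|_{L^4(\mu)} .$$

*Proof.* Write the integrand as $\Phi(X)=e_\xi(X(0))e_\eta(X(u))A(X)$. Let $\mathbf e_j$ be a coordinate vector. Apply (9) with $a=s\mathbf e_j$ to the same functional with $A(X)$ replaced by $A(X-sg\mathbf e_j)$. With $\lambda=\xi_jg(0)+\eta_jg(u)$, this gives

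$$e^{\mathrm is\lambda}\,\mathbb E\Phi(X)=\mathbb E\big[e_\xi(X(0))e_\eta(X(u))\,A(X-sg\mathbf e_j)\,\mathcal E_{s\mathbf e_j}\big].$$

Differentiate $2n$ times at $s=0$ and use Hölder's inequality. Together with the trivial estimate, this bounds $|\mathbb E\Phi|$ by $C_n\langle\lambda\rangle^{-2n}$ times the stated norm of $G$. The choice $g(t)=\min(t+1,1)$ gives $\lambda=(\xi+\eta)_j$. For $u>0$, the choice $g(t)=\min(t_+,u)/\sqrt u$ gives $\lambda=\sqrt u\,\eta_j$. Take the best $j$ in each case, and then the geometric mean of the two bounds. ∎

**Lemma 4.** If $|B|\le m^2$, the density of $X_B(0)$ is at least $c$ on $[0,4\pi]^B$. Moreover, for $f=\sum_{\alpha\in I_i}f_\alpha\phi_\alpha$,

$$c\sum_\alpha|f_\alpha|^2\le\mu(|f|^2)\le C\sum_\alpha|f_\alpha|^2. \tag{10}$$

*Proof.* By Lemma 3 and Fourier inversion, the density $\rho$ is Lipschitz with constant $C$. Let $A$ be a ball of radius $s\le1$ about a point $y$ of the cube, and let $p=1+1/(2|B|)$. By (9) and Hölder's inequality,

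$$\mathbb P(X_B(0)+a\in A)\le C\,\mathbb P(X_B(0)\in A)^{1/p}$$

for bounded $a\in\mathbb R^B$. Integrate over $a$ in a sufficiently large fixed ball. By Markov's inequality, the left side integrates to at least $|A|/2$. So $\mathbb P(X_B(0)\in A)\ge c|A|^p$, and hence $\rho(y)\ge c\sqrt s-Cs$. A small fixed $s$ proves the first claim.

The upper bound in (10) follows from Lemma 3 and Schur's test. For the lower bound, the identity $f(x+2\pi\mathbf e_a)-f(x)=2\pi f_a$ bounds the linear coefficients by the $L^2$ norm of $f$ on the cube. Parseval's identity then bounds the other coefficients. ∎

**The direct effect.** We write $O(b)$ for an array of norm at most $Cb$. Define

$$q(u)=\sum_{l=1}^k\frac{(1-e^{-u})^l}{lu},\qquad q_\alpha=q(\Delta|\xi_\alpha|^2)=\frac1\Delta\sum_jc_j\int_0^{j\Delta}e^{-t|\xi_\alpha|^2}dt,$$

with $q(0)=1$. Although the weights $c_j$ change sign, $q$ is positive. In fact $q(u)\asymp(1+u)^{-1}$ and $|q'(u)|\le C(1+u)^{-2}$. The mean value theorem, applied to $r\mapsto q(r^2)$, gives

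$$|q_\beta/q_\alpha-1|\le C\sqrt\Delta\,\langle\xi_\alpha+\xi_\beta\rangle^3. \tag{11}$$

**Lemma 5.** Let $V$ satisfy Assumption 1, and let $V'\in\mathcal V$. Then

$$q_\alpha^{-1}\mu'\big(\phi_\alpha(U_i'-U_i)\big)=\mu'(\phi_\alpha h_i)+O(\sqrt\Delta\,\|h\|).$$

*Proof.* Itô's formula gives $P_t'x_i-P_tx_i=\int_0^tP'_u(h\cdot\nabla P_{t-u}x_i)\,du$. We claim that for $0\le u\le t\le k\Delta$,

$$\begin{aligned}&\Big|\mu'\big(\phi_\alpha P_u'(h\cdot\nabla P_{t-u}x_i)\big)-\sum_{\beta\in I_i}h_{i,\beta}\,e^{-u|\xi_\beta|^2}\mu'(\phi_\alpha\phi_\beta)\Big|\\&\qquad\le C_n\sqrt\Delta\sum_lw_{il}\sum_{\beta\in I_l}|h_{l,\beta}|\,\langle\xi_\alpha+\xi_\beta\rangle^{-n}\langle\sqrt u\,\xi_\beta\rangle^{-4}.\end{aligned} \tag{12}$$

Indeed, $h\cdot\nabla P_{t-u}x_i=h_i+(t-u)\,h\cdot\nabla Q_{i,t-u}$. By tameness and Lemma 3, the contribution of the second term obeys this bound. For the first term, use $\nabla^2\phi_\beta=-|\xi_\beta|^2\phi_\beta$ to write

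$$P_u'\phi_\beta-e^{-u|\xi_\beta|^2}\phi_\beta=\int_0^ue^{-(u-s)|\xi_\beta|^2}P_s'(V'\cdot\nabla\phi_\beta)\,ds .$$

Test against $\phi_\alpha$ and apply Lemma 3. Since $e^{-(u-s)|\eta|^2}\langle\sqrt s\,\eta\rangle^{-5}\le C\langle\sqrt u\,\eta\rangle^{-5}$, the result is at most

$$C_n\,u\langle\xi_\beta\rangle\langle\sqrt u\,\xi_\beta\rangle^{-5}\langle\xi_\alpha+\xi_\beta\rangle^{-n}.$$

As $\sqrt u\langle\xi_\beta\rangle\le\langle\sqrt u\,\xi_\beta\rangle$, this proves (12).

Now take $t=j\Delta$, integrate in $u$, and sum with the weights $c_j/(\Delta q_\alpha)$. The main term becomes $\sum_\beta h_{i,\beta}(q_\beta/q_\alpha)\mu'(\phi_\alpha\phi_\beta)$. In the error term, $\Delta^{-1}\int_0^{k\Delta}\langle\sqrt u\,\xi_\beta\rangle^{-4}du\le Cq_\beta$. The lemma follows from (11), Lemma 3 and (7). ∎

**The effect through the stationary measure.** Let $V,V'\in\mathcal V$. Abbreviate $\delta=\mu'-\mu$, $\mathcal W=\mathcal W(\mu,\mu')$ and $D=D(V,V')$. For a tame family $F$, let $N_\sigma(F)$ be the norm of the array $\langle\xi_\alpha\rangle^\sigma\delta(\phi_\alpha F_i)$.

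**Lemma 6.** For every tame family, $N_2(F)\le C(\mathcal W+\|h\|+D)$.

*Proof. Step 1: a weak norm.* Let $(Y,Y')$ be an optimal coupling of $\mu$ and $\mu'$. The mean value theorem and the Cauchy–Schwarz inequality give

$$|\delta(\phi_\alpha F_i)|\le C\langle\xi_\alpha\rangle\sum_jw_{ij}\|Y_j-Y_j'\|_{L^2}.$$

Hence $N_{-m-2}(F)\le C\mathcal W$. This also bounds the entries with $\xi_\alpha=0$ in every $N_\sigma(F)$. It remains to consider $\xi\in\mathbb Z^{S_i}\setminus\{0\}$.

*Step 2: one derivative.* Subtracting $\mu(L(e_\xi F_i))=0$ from $\mu'(L'(e_\xi F_i))=0$ gives

$$\begin{aligned}|\xi|^2\delta(e_\xi F_i)={}&\delta(e_\xi LF_i)+\mathrm i\sum_{a\in S_i}\xi_a\,\delta\big(e_\xi(2\partial_aF_i+V_aF_i)\big)\\&+\mu'(e_\xi\,h\cdot\nabla F_i)+\mathrm i\,T_F(i,\xi),\end{aligned} \tag{13}$$

where $T_F(i,\xi)=\mu'\big(e_\xi\,(\xi\cdot h)F_i\big)$. By Lemma 3 and (7), the third term and $T_F/|\xi|$ are both $O(\|h\|)$. So for $\sigma\le1$, $N_\sigma(F)$ is at most $C\|h\|$ plus a constant times the sum of $N_{\sigma-1}$ over $m+1$ tame families. Induction from Step 1 gives

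$$N_1(F)\le C(\mathcal W+\|h\|)$$

for every tame $F$. Using (13) again, first for $F$ and then for the family $1$, we obtain

$$N_2(F)\le C(\mathcal W+\|h\|+\|T_F\|),\qquad \|T_1\|\le D+C(\mathcal W+\|h\|). \tag{14}$$

It now suffices to prove that $\|T_F\|\le C(\|T_1\|+\|h\|)$.

*Step 3: reduction to the divergence.* Let $\Xi=\bigcup_l\mathbb Z^{S_l}\setminus\{0\}$. For $\eta\in\Xi$, define $p(\eta)\in\mathbb C^d$ by $p_l(\eta)=h_{l,\eta}$ if $\eta\in\mathbb Z^{S_l}$, and $p_l(\eta)=0$ otherwise. Put $s(\eta)=\eta\cdot p(\eta)$. Up to a factor $\mathrm i$, these are the nonconstant Fourier coefficients of $\operatorname{div}h$. Their $\ell^2(\Xi)$ norm $\|s\|$ is finite by Assumption 1.

Let $\Xi_i$ consist of those $\eta\in\Xi$ whose support meets $S_i$. Expand $h$ in the definition of $T_F$. If a frequency $\xi_\beta$ vanishes on $S_i$, then $|\xi|\le|\xi+\xi_\beta|$. By Lemma 3 and (7), these terms contribute $O(\|h\|)$. In the remaining terms write $\xi\cdot p(\eta)=-s(\eta)+(\xi+\eta)\cdot p(\eta)$. If $\eta\in\Xi_i\cap\mathbb Z^{S_l}$, then $\operatorname{dist}(i,l)\le2$, so (7) applies to the second summand as well. Therefore

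$$T_F(i,\xi)=-\sum_{\eta\in\Xi_i}s(\eta)\,\mu'(e_{\xi+\eta}F_i)+O(\|h\|). \tag{15}$$

Each $\eta\in\Xi$ belongs to at most $m$ of the lattices $\mathbb Z^{S_l}$. One more use of (7) gives $\|T_F\|\le C(\|s\|+\|h\|)$.

*Step 4: control of the divergence.* Set $\Psi=\sum_{\eta\in\Xi}s(\eta)e_\eta/|\eta|$. Each $\partial_j\Psi$ is periodic and depends on at most $m^2$ coordinates. Lemma 4 and Parseval's identity, applied for each $j$, give

$$c\|s\|^2\le\mu'(|\nabla\Psi|^2)=\sum_{\xi\in\Xi}\overline{s(-\xi)}\sum_{\eta\in\Xi}\frac{-\xi\cdot\eta}{|\xi||\eta|}\,s(\eta)\,\mu'(e_{\xi+\eta}).$$

For each $\xi$ choose one $i$ with $\xi\in\mathbb Z^{S_i}$. Only $\eta\in\Xi_i$ contribute to the inner sum. We have $|s(\eta)|\le|\eta||p(\eta)|$, and

$$0\le1+\frac{\xi\cdot\eta}{|\xi||\eta|}\le\Big|\frac\xi{|\xi|}+\frac\eta{|\eta|}\Big|\le\frac{2|\xi+\eta|}{|\eta|}.$$

So replacing $-\xi\cdot\eta/(|\xi||\eta|)$ by $1$ changes the array of inner sums by $O(\|h\|)$. By (15), that array equals $-T_1+O(\|h\|)$. The Cauchy–Schwarz inequality gives $\|s\|\le C(\|T_1\|+\|h\|)$. Together with Step 3 and (14), this proves the lemma. ∎

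**Proof of Theorem 1.** By (8),

$$(\Theta_{V'}-\Theta_V)(i,\alpha,Z_i)=\mu'\big(\phi_\alpha(U_i'-U_i)\big)+\delta(\phi_\alpha V_i)+\Delta^k\delta(\phi_\alpha R_i).$$

Divide by $q_\alpha$, and recall that $q_\alpha^{-1}\le C\langle\xi_\alpha\rangle^2$. The left side becomes $O(D)$.

The middle term on the right is $\sum_\beta V_{i,\beta}\,\delta(\phi_\alpha\phi_\beta)$, and each $\delta(\phi_\alpha\phi_\beta)$ is an entry of $\Theta_{V'}-\Theta_V$. We have $\langle\xi_\alpha\rangle^2\le2\langle\xi_\alpha+\xi_\beta\rangle^2\langle\xi_\beta\rangle^2$ and $\sum_\beta\langle\xi_\beta\rangle^2|V_{i,\beta}|\le C$. By Young's convolution inequality, this term also becomes $O(D)$.

Lemmas 5 and 6 treat the other two terms. Since $\Delta^k\le\sqrt\Delta$, we get

$$\mu'(\phi_\alpha h_i)=O\big(D+\sqrt\Delta\,\|h\|+\Delta^k\mathcal W\big).$$

Multiply by $h_{i,\alpha}$ and sum. The left side becomes $\mu'(|h|^2)$, which is at least $c\|h\|^2$ by (10). For $\Delta_0$ small enough, this proves (5).

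If $V\in\mathcal V_\tau$, then Lemma 1 and (10) give $\mathcal W\le C\tau\|h\|$. When $\tau\Delta^k$ is small enough, the last term of (5) is absorbed into the left side. This proves (6). ∎

**Upper bounds in Theorem 2.** Since $\sum_jc_j=0$, $\Delta Z_i$ is a combination of increments of $X_i$. Hence $\|Z_i\|_{L^4}\le C\Delta^{-1/2}$, and every sample mean in Algorithm 1 has variance at most $C/(N\Delta)$. Since $U_i$ is tame, Lemma 3 gives $|\Theta_V(i,\alpha,g)|\le C_n\langle\xi_\alpha\rangle^{-n}$ throughout $\mathcal V$. The true drift is a candidate in the minimization. So the triangle inequality gives, for every $n$,

$$\frac1d\,\mathbb E\,D(\hat V,V)^2\le\frac{CM^{m+4}}{N\Delta}+C_nM^{-n}.$$

Take the stated $M$ and a large $n$. In case (i) apply (6). In case (ii) apply (5) together with $\mathcal W\le C\sqrt d$, which follows from Assumption 2. ∎

## 4. Examples

The first two examples prove the lower bounds in Theorem 2. The third shows that the units must be fitted jointly.

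**A rotation.** Let $d=2$ and $V=(-x_1+\theta x_2,\,-x_2-\theta x_1)$. For every $\theta$ the stationary measure is the standard Gaussian, so $\tau=1$. On $[0,k\Delta]$, the relative entropy between the path laws for $\theta$ and for $0$ is $k\theta^2\Delta/2$. If $\theta=(kN\Delta)^{-1/2}$, the relative entropy between the two data sets is therefore at most $1$. Le Cam's two point bound gives $\mathcal R\ge c(N\Delta)^{-1/2}$.

**A link of unknown sign.** Two drifts with the same snapshot laws cannot be separated by any amount of data. So the next result completes the proof of Theorem 2.

**Proposition 1.** Let $m$ and $K$ be as in Theorem 2. For every $\Delta\le\Delta_0$ there are input sets and two linear drifts $V^\pm\in\mathcal V_\tau$, with $\tau\le C_0\Delta^{-k}$, which have the same snapshot law (3) for every $i$ and satisfy

$$\|V^+-V^-\|\ge c\Delta^k\sqrt d .$$

We build them from identical cells placed on $(\mathbb Z/\ell\mathbb Z)^3$. As in the spherical model [17], three dimensions allow a slow collective mode while every coordinate keeps a bounded variance.

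Let $n=\ell^3$ and $J=k+1$. Each cell has real coordinates $x,y,z$, and complex coordinates $u_r,p_r$ for $1\le r\le J$. Thus $d=(4J+3)n$. Let $\Lambda_r=\mathrm ir-1/n+\nabla^2_{\rm lat}$, where $\nabla^2_{\rm lat}$ is the lattice Laplacian. Take $\theta=\pm1/n$ and gains $b\in\mathbb C^J$ with $|b|\le1$. With the abbreviation $v_r=p_r+b_rx$, the system is

$$\begin{aligned}
du_r&=\Lambda_ru_r\,dt+\sqrt2\,dW_{u_r},\\
dy&=\Big(-y+\sum_r\operatorname{Re}u_r\Big)dt+\sqrt2\,dW_y,\\
dx&=(-x+z+\theta y)\,dt+\sqrt2\,dW_x,\\
dp_r&=\big(\Lambda_rv_r-b_r(z-x)\big)\,dt+\sqrt2\,dW_{p_r},\\
dz&=\Big(-z+\sum_r\operatorname{Re}v_r\Big)dt+\sqrt2\,dW_z .
\end{aligned} \tag{16}$$

Each real coordinate has its own Brownian motion, and its inputs are the coordinates in its equation. Assumption 1 holds with $m=14J+2$. The equation for $p_r$ is chosen so that

$$dv_r=(\Lambda_rv_r+\theta b_ry)\,dt+\sqrt2\,(dW_{p_r}+b_r\,dW_x).$$

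In the variables $(u,y,v,z,x)$ the system is therefore triangular and stable. Its stationary process is a centred Gaussian process.

**Reduction to $k+2$ equations.** Changing the signs of all the coordinates $u$ and $y$ turns the system with $\theta$ into the system with $-\theta$. Except for the $x$ units, every snapshot contains only changed coordinates or only unchanged ones. Its law is therefore the same in both systems. The snapshot of an $x$ unit is

$$\big(y(0),z(0),x(0),x(\Delta),\dots,x(k\Delta)\big).$$

It has the same law in both systems if $y(0)$ is uncorrelated with all its other entries.

Within one cell, put $\varphi(t)=\theta^{-1}\mathbb E[y(0)x(t)]$ for $t\ge0$. By (16), $\varphi'(0)=-\varphi(0)+\theta^{-1}\mathbb E[yz]+\mathbb Ey^2$. So we have to choose $b$ such that

$$\varphi(j\Delta)=0\quad(0\le j\le k),\qquad\varphi'(0)=\mathbb Ey^2. \tag{17}$$

**Covariances.** A real orthonormal eigenbasis of $\nabla^2_{\rm lat}$ splits (16) into $n$ independent modes. In each mode $\Lambda_r$ becomes a number $\lambda_r=\mathrm ir-\gamma$, with $1/n\le\gamma\le13$. By translation invariance, a covariance within one cell is the average of the corresponding covariances of the modes. The constant mode has $\gamma=1/n$. The others have $\gamma\ge c|\nu|^2/\ell^2$, where the wave number $\nu\in\mathbb Z^3$ satisfies $0<|\nu|\le\ell$. Hence

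$$\frac1n\sum_{\rm modes}\gamma^{-1}\le C,\qquad\Gamma:=\frac1n\sum_{\rm modes}\gamma^{-2}\ge n. \tag{18}$$

We now work in one mode. Let $f_r$ be the stationary solution of $\dot f_r=\lambda_rf_r+y$. The stationary equations for second moments give

$$\mathbb E|u_r|^2=\frac2\gamma,\qquad a_r:=\mathbb E[\bar u_ry]=\frac1{\gamma(1-\bar\lambda_r)},\qquad\mathbb Ey^2=1+\sum_r\operatorname{Re}a_r,$$

$$\mathbb E[f_r\bar u_s]=\frac{-a_s}{\lambda_r+\bar\lambda_s},\qquad\mathbb E[f_ru_s]=\frac{-\bar a_s}{\lambda_r+\lambda_s}.$$

All of these are $O(\gamma^{-1})$, except $\mathbb E[f_r\bar u_r]=a_r/(2\gamma)$. The remaining equations are

$$(1-\lambda_r)\mathbb E[f_ry]=\mathbb Ey^2+\sum_s\mathbb E[f_r\operatorname{Re}u_s],\qquad \gamma\,\mathbb E|f_r|^2=\operatorname{Re}\mathbb E[f_ry].$$

They give

$$\mathbb E[f_ry]=\frac1{4(1+r^2)\gamma^2}+O(\gamma^{-1}),\qquad\mathbb E|f_r|^2=O(\gamma^{-3}). \tag{19}$$

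The process $v_r-\theta b_rf_r$ is an Ornstein–Uhlenbeck process. It is independent of $y$ and has variance $O(\gamma^{-1})$. Since $|\theta|\le\gamma$, the variance of $v_r$ is $O(\gamma^{-1})$ too. The filter $H=(d/dt+1)^{-1}$ does not increase stationary variances, so the same bound holds for $z$, $x$ and $p_r$.

By (18), every coordinate of (16) has variance at most $C$, and the full covariance matrix has operator norm at most $Cn$. A Gaussian measure satisfies (2) with $\tau$ equal to this norm. Thus both drifts belong to $\mathcal V_{Cn}$.

In each mode, $x$ is the sum of a process independent of $y$ and the process

$$\theta\Big(Hy+\sum_r\operatorname{Re}(b_rH^2f_r)\Big).$$

The vector $(u,y,Hy,H^2y)$ solves a linear SDE with bounded coefficients and has variance $O(\gamma^{-1})$. So its covariance at time $t$ with $y(0)$ is $O(\gamma^{-1})$ in $C^{k+1}[0,1]$. We also have

$$Hf_r=\frac{f_r-Hy}{1+\lambda_r},\qquad f_r(t)=e^{\lambda_rt}f_r(0)+\int_0^te^{\lambda_r(t-s)}y(s)\,ds .$$

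Combining these facts with (19) gives, in $C^{k+1}[0,1]$,

$$\mathbb E[y(0)\,H^2f_r(t)]=\kappa_r\gamma^{-2}e^{\mathrm irt}+O(\gamma^{-1}),\qquad\kappa_r=\frac1{4(1+r^2)(1+\mathrm ir)^2}.$$

Averaging over the modes, we obtain

$$\varphi(t)=\varphi_0(t)+\sum_r\operatorname{Re}\Big(b_r\big[\Gamma\kappa_re^{\mathrm irt}+\varphi_r(t)\big]\Big). \tag{20}$$

The functions $\varphi_0,\dots,\varphi_J$ have norm at most $C$ in $C^{k+1}[0,1]$. Neither they nor $\mathbb Ey^2$ depend on $b$ or $\theta$.

**Choice of the gains.** Let $\mathcal Df\in\mathbb R^{k+2}$ list the successive divided differences of $f$ at the nodes $0,0,\Delta,\dots,k\Delta$. Then $|\mathcal Df|\le C\|f\|_{C^{k+1}}$. Condition (17) says that $\mathcal D\varphi=\mathcal D\Pi$, where

$$\Pi(t)=\mathbb Ey^2\cdot t\prod_{j=1}^k\Big(1-\frac t{j\Delta}\Big),\qquad|\mathcal D\Pi|\le C\Delta^{-k}.$$

As $\Delta\to0$, the real linear map $b\mapsto\mathcal D\sum_r\operatorname{Re}(b_r\kappa_re^{\mathrm irt})$ converges to

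$$b\longmapsto\Big(\frac1{j!}\sum_r\operatorname{Re}\big(b_r\kappa_r(\mathrm ir)^j\big)\Big)_{0\le j\le k+1}.$$

This limit is onto $\mathbb R^{k+2}$. Otherwise a nonzero real polynomial of degree at most $k+1$ would vanish at the $2k+2$ points $\pm\mathrm i,\dots,\pm\mathrm iJ$. All nearby linear maps therefore have uniformly bounded right inverses.

For small $\Delta$ and large $n$, it follows from (20) that (17) has a solution with

$$|b|\le C_1\Delta^{-k}/\Gamma\le C_1\Delta^{-k}/n .$$

Choose $\ell$ so that $C_1\Delta^{-k}\le n\le8C_1\Delta^{-k}$. Then $|b|\le1$, as required, and $\tau\le C_0\Delta^{-k}$. The two drifts differ by $2/n$ in $n$ coefficients, so $\|V^+-V^-\|/\sqrt d\ge c\Delta^k$. This proves Proposition 1 and completes the proof of Theorem 2. ∎

**One unit on its own.** Even for bounded $\tau$, a unit is not determined by its own snapshots. Take a single cell, with $\Lambda_r=\mathrm ir-\gamma$ for a small fixed $\gamma$. Use $v_r$ in place of $p_r$ as a coordinate, with its own noise and the drift $\Lambda_rv_r+\theta b_ry$. Then (20) holds with $\Gamma=\gamma^{-2}$ and remainders $O(\gamma^{-1})$. So (17) has a solution with $|b|\le C\Delta^{-k}$.

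For $\theta=\pm\Delta^k$, all coefficients and covariances are bounded, and hence so is $\tau$. The two $x$ units differ by $2\Delta^ky$, but have the same snapshot law. Any method that treats the units separately therefore has a worst case error of order at least $\Delta^k$.

## 5. Enlarged snapshots

A small change of design removes all dependence on $\tau$. Let $B_i^1=S_i$, and for $r\ge2$ let $B_i^r$ be the ball of radius $r$ about $i$.

**Assumption 4.** The data are as in Assumption 3, but each snapshot records the coordinates in $B_i^{\mathsf r}$ at time zero. The radii $\mathsf r\ge1$ are drawn independently, and $\pi_r=\mathbb P(\mathsf r\ge r)$ equals $\Delta^{2k+1}(4m)^{-r}$ for $r\ge2$.

Since $|B_i^r|\le2(2m)^r$, the expected number of extra coordinates per snapshot is at most $\Delta^{2k+1}$. For $k=3$ this is $\Delta^7$.

Given a candidate $\tilde V$ that satisfies Assumption 1, define $\tilde U_i$ by (8). Let $\tilde U_i^r(x)$ be its value after the coordinates outside $B_i^r$ are set to zero, and let $\tilde U_i^0=0$. We use the randomized telescoping sum of Rhee and Glynn [18],

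$$Y_i=\sum_{r=1}^{\mathsf r}\pi_r^{-1}\big(\tilde U_i^r-\tilde U_i^{r-1}\big)(X(0)). \tag{21}$$

It depends only on recorded coordinates, and $\mathbb E[Y_i\mid X(0)]=\tilde U_i(X(0))$.

**Algorithm 2.** Successive correction of the drift.

- **Input.** The data of Assumption 4.
- **Parameters.** A cutoff $M$ and a constant $c_1>0$.
- **Output.** A drift $\tilde V$ that satisfies Assumption 1.
- **Steps.** Start from $\tilde V=0$. For $n=1,\dots,N$:
  1. Compute $Z_i$ and $Y_i$ from the $n$-th snapshot of every unit.
  2. For $|\xi_\alpha|\le M$, add $\overline{\phi_\alpha(X(0))}\,(Z_i-Y_i)/\big(c_1(n+1)q_\alpha\big)$ to $\tilde V_{i,\alpha}$.
  3. Project each $\tilde V_{i,\alpha}$ onto the disc of radius $\inf_jK_j\langle\xi_\alpha\rangle^{-j}$ about zero.

**Theorem 3 (No condition on the relaxation time).** Let $c_1$ be a small enough constant, let $N\Delta\ge1$, and let $M=(N\Delta)^{\epsilon/(m+4)}$. Then for every $V\in\mathcal V$,

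$$\Big(\frac1d\,\mathbb E\|\tilde V-V\|^2\Big)^{1/2}\le C_\epsilon(N\Delta)^{-1/2+\epsilon}.$$

*Proof.* For $r\ge2$, the unit $\tilde V_i$ cancels from $\tilde U_i^r-\tilde U_i^{r-1}$. By (8) and tameness, this difference is at most $C\Delta^k(4m)^{-r}\varrho_i^p$. Therefore

$$\|\phi_\alpha(X(0))Y_i\|_{L^2}\le C+C\sum_{r\ge2}\Delta^k(4m)^{-r}\pi_r^{-1/2}\le C\Delta^{-1/2}.$$

Write the increment in step 2 as $\hat g/(c_1(n+1))$. Then $\mathbb E\|\hat g\|^2\le CdM^{m+4}/\Delta$.

Put $h=V-\tilde V$. Given the earlier snapshots, the mean of $\hat g$ is the restriction to $|\xi_\alpha|\le M$ of the array

$$q_\alpha^{-1}\mu\big(\bar\phi_\alpha(U_i-\tilde U_i)\big)=\mu(\bar\phi_\alpha h_i)+O(\sqrt\Delta\,\|h\|).$$

This equality is Lemma 5, which needs no stationary measure for $\tilde V$. By (10), the array has norm at most $C\|h\|$, and its real inner product with $h$ is at least $2c_1\|h\|^2$. The part of $h$ above the cutoff has squared norm at most $C_jdM^{-j}$ for every $j$. So the conditional mean of $\operatorname{Re}\langle h,\hat g\rangle$ is at least $c_1\|h\|^2-C_jdM^{-j}$.

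Let $a_n$ be the value of $\mathbb E\|h\|^2/d$ after round $n$. The projection does not increase $\|h\|$. We thus obtain the usual recursion of stochastic approximation [19],

$$a_n\le\frac{n-1}{n+1}\,a_{n-1}+\frac{C_jM^{-j}}{n+1}+\frac{CM^{m+4}}{\Delta(n+1)^2}.$$

Multiplying by $n(n+1)$ and summing gives $a_N\le C_jM^{-j}+CM^{m+4}/(N\Delta)$. A large $j$ completes the proof. ∎

## 6. Conclusions

The order $k$ of a finite difference has an exact meaning for local data. Causally complete snapshots determine the drift when the relaxation time is below a constant multiple of $\Delta^{-k}$. Above a larger multiple, no estimator improves on the error $\Delta^k$ in the worst case.

**Repeated units.** Suppose that a known transitive group of permutations of the coordinates preserves the input sets and the drift, as on a ring of identical cells. Then all units have the same snapshot law, up to relabelling. The upper bounds in Theorem 2 do not use independence between different units. They therefore hold with $N$ snapshots of a single unit, whatever the size of the system.

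**Long term simulation.** The reliability of the learned system as a simulator is a concern raised in [1]. The output of Algorithm 1 has a stationary measure $\hat\mu$ by construction. In case (i) of Theorem 2, Lemma 1 gives

$$\Big(\frac1d\,\mathbb E\,\mathcal W(\hat\mu,\mu)^2\Big)^{1/2}\le C_\epsilon\,\tau\,(N\Delta)^{-1/2+\epsilon}.$$

So the joint stationary law of all $d$ coordinates is recovered, although at most $m$ of them are ever recorded together.

**Limitations.** The noise and the input sets are assumed known. The units have bounded derivatives, so the quadratic Lorenz 96 drift is not covered. The threshold is located up to a constant factor and concerns the worst case; a particular slow system may still be identifiable. Algorithm 1 is a non-convex minimization, and no claim is made about its cost. The threshold for designs that record all the inputs at every instant remains open.
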